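\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\def\ud{\,\mathrm{d}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\begin{document}

\title{Characterization of Short Memory of Stationary S$\alpha$S Fields via Symmetric Covariations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X$ be an arbitrary stationary symmetric $\alpha$-stable random field on $\Z^d$, with $\alpha\in(0,2)$. We determine when the sums of nonlinear functionals of $X$ over cubes have (possibly degenerate) Gaussian limits under the square-root normalization. The answer is given by the unsigned symmetric covariations $[X_0,X_t]_{\alpha,\beta,0}$ of Ding and Peng. Their summability in $t$ does not depend on the choice of $\beta>\alpha/2$. It is equivalent to each of the following: the invariance principle for all functions of $X_t$ with a finite moment of some order $p>2$; the invariance principle for all bounded measurable functions of finitely many coordinates; Donsker's theorem for the empirical distribution function; and the tightness of the centered and normalized sums of the single function $\exp(-X_t^2)$. Summability at $\beta=\alpha/2$ is strictly stronger, and it is equivalent to the central limit theorem for all square integrable functions of $X_t$. No moving average structure, mixing condition or smoothness of the functionals is assumed.
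\end{abstract}

\section{Background and Motivation}
\label{sec:background}

Symmetric $\alpha$-stable (S$\alpha$S) random fields serve as stationary models for heavy-tailed data in finance, network traffic and signal processing \cite{ST,Sam}. When $\alpha<2$ their variance is infinite, so inference usually relies on averages of transformed observations. Examples are the empirical characteristic function, fractional and logarithmic moments, and the empirical distribution function. The accuracy of these procedures rests on a central limit theorem for nonlinear functionals of the field. We consider the following fields.

\begin{definition}
A real random field $X=(X_t)_{t\in\Z^d}$ is S$\alpha$S if every finite linear combination of its coordinates has a characteristic function of the form $\theta\mapsto\exp(-c|\theta|^\alpha)$ with $c\ge0$. It is stationary if its distribution is invariant under the shifts of $\Z^d$.
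\end{definition}

Throughout the paper $\alpha\in(0,2)$, $d\ge1$, and $X$ is a stationary S$\alpha$S field, scaled so that $\E e^{i\theta X_0}=e^{-|\theta|^\alpha}$. For a nonempty finite set $W\subset\Z^d$ we write $X_{t+W}=(X_{t+s})_{s\in W}$. A \emph{functional} is a Borel function $f:\R^W\to\R$, and it is called \emph{single-site} if $W=\{0\}$. We put $\|f\|_p=(\E|f(X_W)|^p)^{1/p}$ and $\|f\|_\infty=\sup|f|$. With $\Lambda_n=\{1,\dots,n\}^d$ and the coordinatewise order, let
\begin{equation}
S_n(f,u)=n^{-d/2}\sum_{t\in\Lambda_n,\ t\le nu}\big(f(X_{t+W})-\E f(X_W)\big),\qquad u\in[0,1]^d.
\end{equation}
We abbreviate $S_n(f)=S_n(f,(1,\dots,1))$. The empirical process is $\mathbb G_n(x)=S_n(\one_{(-\infty,x]})$, $x\in\R$. The question we study is: for which fields $X$ does
\begin{equation}
\label{problem}
S_n(f)\xrightarrow{\ d\ }\mathcal N\big(0,\sigma^2(f)\big),\qquad \sigma^2(f)=\sum_{t\in\Z^d}\Cov\big(f(X_W),f(X_{t+W})\big),
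\end{equation}
hold for all functionals $f$ with a given integrability?

For Gaussian fields the covariance function is the natural tool. If it is absolutely summable, the theorem of Breuer and Major \cite{BM} gives (\ref{problem}) for every square integrable single-site $f$. For $d=1$, Nourdin and Nualart \cite{NN} obtained the corresponding invariance principle when $f$ has a finite moment of some order $p>2$.

For $\alpha<2$, the literature has concentrated on moving averages. Hsing \cite{Hsing} and Pipiras and Taqqu \cite{PT} proved the central limit theorem for bounded functionals of one-sided moving averages whose coefficients satisfy $\sum_j|a_j|^{\alpha/2}<\infty$; see also Wu \cite{Wu}. Pipiras, Taqqu and Abry \cite{PTA} derived covariance bounds for functions of S$\alpha$S pairs and covered some unbounded functionals. L\'evy driven moving averages were treated by Basse-O'Connor, Heinrich and Podolskij \cite{BHP} and, using analysis on the Poisson space, by Basse-O'Connor, Podolskij and Th\"ale \cite{BPT}. Coefficients that decay like a power more slowly than $j^{-2/\alpha}$ lead to stable limits \cite{KoulS,Surgailis}. Regularly varying coefficients at the critical exponent were studied in \cite{XXY}. Moving averages, however, form only a small part of the class of stationary S$\alpha$S processes \cite{Ros95}.

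A parallel line of work asks what short memory should mean when there is no covariance. Paulauskas \cite{Paul} and Damarackas and Paulauskas \cite{DP} studied spectral substitutes for the covariance in this connection. Kulik and Spodarev \cite{KS} proposed a definition through the covariances of the indicators of excursions. For that definition, Makogin, Oesting, Rapp and Spodarev \cite{MORS} found a necessary and sufficient condition for max-stable processes, and separate sufficient conditions for short and for long memory of stable moving averages. To our knowledge, no necessary and sufficient condition for (\ref{problem}) was known, even for moving averages with arbitrary coefficients.

Our answer uses the dependence measures introduced by Ding and Peng \cite{DingPeng}.

\begin{definition}
Let $(Y_1,Y_2)$ be an S$\alpha$S vector with symmetric spectral measure $\Gamma$ on the unit circle $S_2$, so that $\E e^{i\langle\theta,Y\rangle}=\exp(-\int_{S_2}|\langle\theta,s\rangle|^\alpha\,\Gamma(\mathrm ds))$. For $\beta\ge0$ and $m\in\{0,1\}$, its symmetric covariation is
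$$
[Y_1,Y_2]_{\alpha,\beta,m}=\int_{S_2}\big(|s_1|\wedge|s_2|\big)^{\beta}\big(|s_1|\vee|s_2|\big)^{\alpha-\beta}\,\mathrm{sign}^m(s_1s_2)\,\Gamma(\mathrm ds).
$$
\end{definition}

Ding and Peng used these quantities to expand the bivariate characteristic function in a series. We write
$$
c_\beta(t)=[X_0,X_t]_{\alpha,\beta,0},\qquad \rho(t)=c_{\alpha/2}(t),
$$
and prove the following two results.
\begin{itemize}
\item The condition $\sum_tc_\beta(t)<\infty$ is the same for all $\beta>\alpha/2$. It is necessary and sufficient for (\ref{problem}) to hold for all single-site $f$ with a finite moment of some order $p>2$, and also for (\ref{problem}) to hold for all bounded functionals. The same condition characterizes the invariance principle for these two classes, and the uniform convergence in distribution of $\mathbb G_n$ (Theorem \ref{thm:main}).
\item The condition $\sum_t\rho(t)<\infty$ is necessary and sufficient for (\ref{problem}) to hold for all square integrable single-site $f$. In that case $\sum_t\rho(t)$ is the supremum of $\sigma^2(f)/\Var f(X_0)$ (Theorem \ref{thm:L2}).
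\end{itemize}
For a moving average, the first condition reads $\sum_kk(a_k^*)^\alpha<\infty$, where $(a_k^*)$ is the decreasing rearrangement of $(|a_j|)$. The second is the classical $\sum_j|a_j|^{\alpha/2}<\infty$. Thus the classical condition is not the exact one for bounded functionals, but it is exact for square integrable single-site ones.

The closest earlier result on the role of $\rho$ is due to Chang and Chen \cite{CC}. They computed the maximal correlation of a bivariate stable vector, which for $(X_0,X_t)$ equals $\rho(t)$. We also use the Fock space formula of Last and Penrose \cite{LP} and the blocking argument of Newman \cite{Newman}. There are three main new steps. The first is a self-improvement of the summability condition. The second is a fourth moment bound that requires only this pairwise condition, once the first Poisson chaos has been removed. The third is an anti-concentration inequality, which yields the necessity.

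Sect.~\ref{sec:sum} compares the summability conditions for different $\beta$. Sect.~\ref{sec:series} expands second and fourth moments of functionals in convergent series. Sect.~\ref{sec:clt} and Sect.~\ref{sec:L2} contain the two characterizations, and Sect.~\ref{sec:conclusion} lists some open problems. The proofs of the lemmas are collected in the Appendix. The letters $C$ and $c$ denote positive constants which may depend on the distribution of $X$, on $W$ and on exponents such as $p$ and $\beta$. They do not depend on $f$ unless we say so.

\section{Summability of Symmetric Covariations}
\label{sec:sum}

As an infinitely divisible field with a countable index set, $X$ has a L\'evy measure (see \cite{Ros18} or Chapter 3 of \cite{Sam}). This is the unique symmetric $\sigma$-finite measure $\nu$ on $\R^{\Z^d}\setminus\{0\}$ such that
$$
\E e^{i\langle\theta,X\rangle}=\exp\Big(-\int\big(1-\cos\langle\theta,\omega\rangle\big)\,\nu(\mathrm d\omega)\Big)
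$$
for all finitely supported $\theta$. By uniqueness, $\nu$ is shift invariant and
\begin{equation}
\label{scaling}
\int H(a\omega)\,\nu(\mathrm d\omega)=a^\alpha\int H\ud\nu\qquad\text{for $a>0$ and measurable $H\ge0$}.
\end{equation}
Let $\lambda(\mathrm dr)=C_\alpha|r|^{-1-\alpha}\ud r$ be the L\'evy measure of $X_0$, so that $\int(1-\cos r)\,\lambda(\mathrm dr)=1$. If $\Gamma_t$ is the spectral measure of $(X_0,X_t)$, then for Borel $H\ge0$ with $H(0,0)=0$,
\begin{equation}
\label{polar}
\int H(\omega_0,\omega_t)\,\nu(\mathrm d\omega)=\int_{S_2}\int_\R H(rs_1,rs_2)\,\lambda(\mathrm dr)\,\Gamma_t(\mathrm ds).
\end{equation}

\begin{definition}
For Borel functions $u,v$ on $\R$ vanishing at $0$, let
$$
B(u,v)=\sum_{t\in\Z^d}\int|u(\omega_0)v(\omega_t)|\,\nu(\mathrm d\omega)\in[0,\infty],\qquad \|u\|_*=B(u,u)^{1/2}.
$$
For $k\in\Z$, let $\chi_k$ be the indicator of $\{r:2^k\le|r|<2^{k+1}\}$.
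\end{definition}

Shift invariance and monotone convergence give
$$
B(u,v)=\lim_{n\to\infty}n^{-d}\int\sum_{s\in\Lambda_n}|u(\omega_s)|\sum_{t\in\Lambda_n}|v(\omega_t)|\,\nu(\mathrm d\omega).
$$
Hence $B$ is symmetric and satisfies the Cauchy--Schwarz inequality, and $\|\cdot\|_*$ satisfies the triangle inequality. By monotone convergence, the latter extends to countable sums.

\begin{thm}
\label{thm:sum}
The following statements are equivalent.
\begin{description}
\item[(a)] $\sum_tc_\beta(t)<\infty$ for some $\beta>\alpha/2$.
\item[(b)] $\sum_tc_\beta(t)<\infty$ for all $\beta>\alpha/2$.
\item[(c)] $\|\chi_0\|_*<\infty$.
\end{description}
If they hold, then $\sum_t\rho(t)^2<\infty$ and, for every Borel $u$ vanishing at $0$,
\begin{equation}
\label{shell}
\|u\|_*\le C\sum_{k\in\Z}\|u\chi_k\|_{L^2(\lambda)}.
\end{equation}
In particular, $r\mapsto1\wedge|r|$ has finite norm $\|\cdot\|_*$.
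\end{thm}

\begin{proof}
Assume (a), and suppose first that $u=u\chi_k$. By the Cauchy--Schwarz inequality and the scaling of $\lambda$,
$$
\int|u(rs_1)u(rs_2)|\,\lambda(\mathrm dr)\le|s_1s_2|^{\alpha/2}\|u\|_{L^2(\lambda)}^2 .
$$
The left-hand side vanishes unless $1/2\le|s_1/s_2|\le2$. On that set,
$$
|s_1s_2|^{\alpha/2}\le2^{\beta-\alpha/2}(|s_1|\wedge|s_2|)^\beta(|s_1|\vee|s_2|)^{\alpha-\beta}.
$$
Therefore (\ref{polar}) gives $\|u\|_*^2\le2^{\beta-\alpha/2}\|u\|_{L^2(\lambda)}^2\sum_tc_\beta(t)$. This proves (c), and (\ref{shell}) follows from the triangle inequality.

Assume (c), fix $\beta>\alpha/2$, and put $v_\beta(r)=(1\wedge|r|)^\beta$. By (\ref{scaling}), $\|\chi_k\|_*=2^{-k\alpha/2}\|\chi_0\|_*$. Hence
$$
\|v_\beta\|_*\le\|\chi_0\|_*\sum_{k\in\Z}\big(1\wedge2^{(k+1)\beta}\big)2^{-k\alpha/2}<\infty .
$$
The case $\beta=1$ is the last assertion of the theorem. By (\ref{polar}),
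\begin{align*}
c_\beta(t)\int\chi_0\ud\lambda&=\int\chi_0\big(|\omega_0|\vee|\omega_t|\big)\Big(\frac{|\omega_0|\wedge|\omega_t|}{|\omega_0|\vee|\omega_t|}\Big)^\beta\nu(\mathrm d\omega)\\
&\le\int\big(\chi_0(\omega_0)v_\beta(\omega_t)+v_\beta(\omega_0)\chi_0(\omega_t)\big)\,\nu(\mathrm d\omega).
\end{align*}
The sum over $t$ is at most $2\|\chi_0\|_*\|v_\beta\|_*$, which proves (b). Clearly (b) implies (a).

Finally, since $\int|s_1|^\alpha\ud\Gamma_t=\int|s_2|^\alpha\ud\Gamma_t=1$, the Cauchy--Schwarz inequality gives
$$
\rho(t)^2\le\int(|s_1|\vee|s_2|)^\alpha\ud\Gamma_t\int(|s_1|\wedge|s_2|)^\alpha\ud\Gamma_t\le2c_\alpha(t),
$$
so (b) implies $\sum_t\rho(t)^2<\infty$.
\end{proof}

\begin{definition}
We say that $X$ has \emph{short memory} if the equivalent statements of Theorem \ref{thm:sum} hold.
\end{definition}

Since $c_\alpha(t)\le\rho(t)\le1$, the condition $\sum_t\rho(t)<\infty$ implies short memory.

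\begin{remark}[On integral representations]
\label{rmk:integral}
Suppose $X_t=\int h_t\ud M$, where $M$ is an S$\alpha$S random measure with control measure $\mu$. The integrand defining $c_\beta$ is even and homogeneous of degree $\alpha$. The formula for the spectral measure in Section 3.2 of \cite{ST} therefore gives
$$
c_\alpha(t)=\int\big(|h_0|\wedge|h_t|\big)^\alpha\ud\mu,\qquad\rho(t)=\int|h_0h_t|^{\alpha/2}\ud\mu .
$$
\end{remark}

\begin{remark}[On the signed covariations]
The choice $m=0$ matters. If $\mu$ is a probability measure under which the $h_t$ are independent symmetric signs, then $[X_0,X_t]_{\alpha,\beta,1}=0$ for all $t\ne0$ and all $\beta$, whereas $c_\beta(t)=1$.
\end{remark}

\section{Series Representation of Joint Moments}
\label{sec:series}

Let $N$ be a Poisson process with intensity $\nu$. We realize the field as the almost sure limit
$$
X_t=\lim_{k\to\infty}\int\omega_t\one_{\{|\omega_t|>1/k\}}\,N(\mathrm d\omega).
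$$
Adding a point $\omega$ to $N$ then changes $X$ into $X+\omega$. For $g\in L^2(\nu)$, let $I(g)$ denote the compensated integral $\int g\ud(N-\nu)$. It satisfies
\begin{equation}
\label{Imoments}
\E I(g)^2=\int g^2\ud\nu,\qquad\E I(g)^4=3\Big(\int g^2\ud\nu\Big)^2+\int g^4\ud\nu .
\end{equation}
For a function $F$ of $N$, put
$$
D_\omega F=F(N+\delta_\omega)-F(N),\qquad T_qF(\omega^1,\dots,\omega^q)=\E D_{\omega^1}\cdots D_{\omega^q}F,\qquad T_0F=\E F.
$$
The Fock space formula \cite[Theorem 1.1]{LP} states that for square integrable $F$ and $G$,
\begin{equation}
\label{fock}
\E[FG]-\E F\,\E G=\sum_{q=1}^\infty\frac1{q!}\int T_qF\;T_qG\ud\nu^q .
\end{equation}
By bilinearity it also holds for complex $F$ and $G$. Since $T_qF(\omega,\cdot)=T_{q-1}D_\omega F$ and $q!\ge(q-1)!$, the Cauchy--Schwarz inequality yields
\begin{equation}
\label{covineq}
\big|\E[FG]-\E F\,\E G\big|\le\int\big(\E|D_\omega F|^2\big)^{1/2}\big(\E|D_\omega G|^2\big)^{1/2}\,\nu(\mathrm d\omega).
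\end{equation}

\subsection{Covariances}

Let $f$ be a square integrable functional and $\Delta_af(x)=f(x+a)-f(x)$. Define
$$
f_q(a_1,\dots,a_q)=\E\big[\Delta_{a_1}\cdots\Delta_{a_q}f(X_W)\big].
$$
This function vanishes when some $a_l=0$, and $T_qf(X_{t+W})=f_q(\omega^1_{t+W},\dots,\omega^q_{t+W})$. We split off the first Poisson chaos by writing
\begin{equation}
\label{decomp}
f(X_{t+W})=\E f(X_W)+L_t+R_t,\qquad L_t=I\big(\omega\mapsto f_1(\omega_{t+W})\big).
\end{equation}
Both $L_t$ and $R_t$ depend linearly on $f$. We have $T_0R_t=T_1R_t=0$, and $T_qR_t=T_qf(X_{t+W})$ for $q\ge2$.

The next result plays the role of Mehler's formula. Its first inequality is the upper bound in the maximal correlation formula of \cite{CC}.

\begin{thm}
\label{thm:mehler}
For every square integrable single-site $f$ and all $s,t\in\Z^d$,
$$
\big|\Cov(f(X_s),f(X_{s+t}))\big|\le\rho(t)\Var f(X_0),\qquad\big|\E R_sR_{s+t}\big|\le\rho(t)^2\Var f(X_0).
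$$
\end{thm}

\begin{proof}
Let $u,v\in L^2(\lambda^q)$ vanish whenever one of their arguments is $0$. For real $a_1,\dots,a_q$,
$$
\int u(r_1a_1,\dots,r_qa_q)^2\,\lambda^q(\mathrm dr)=|a_1\cdots a_q|^\alpha\|u\|^2_{L^2(\lambda^q)}.
$$
Apply (\ref{polar}) in each of the $q$ variables, and then the Cauchy--Schwarz inequality in $r$. This gives
\begin{equation}
\label{tensor}
\int\big|u(\omega_0^1,\dots,\omega_0^q)\,v(\omega_t^1,\dots,\omega_t^q)\big|\ud\nu^q\le\rho(t)^q\|u\|_{L^2(\lambda^q)}\|v\|_{L^2(\lambda^q)}.
\end{equation}
By (\ref{fock}), $\Var f(X_0)=\sum_{q\ge1}\|f_q\|^2_{L^2(\lambda^q)}/q!$. Both inequalities now follow from (\ref{fock}), (\ref{tensor}) and $\rho(t)\le1$, because the series for $\E R_sR_{s+t}$ starts at $q=2$.
\end{proof}

For a fixed $W$, with $|\cdot|$ the Euclidean norm on $\R^W$, we set
$$
w_t(\omega)=1\wedge|\omega_{t+W}|,\qquad\kappa(t)=\int w_0w_t\ud\nu,\qquad\|f\|_\circ=\sup_{x\in\R^W}\E\big|f(x+2^{-1/\alpha}X_W)\big|.
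$$
We have $\|f\|_\circ\le\|f\|_\infty$. Since $X_0$ has a bounded density, $\|\one_J\|_\circ\le Ch$ for every interval $J\subset\R$ of length $h$. Moreover $w_t\le\sum_{s\in W}(1\wedge|\omega_{t+s}|)$, so Theorem \ref{thm:sum} shows that
\begin{equation}
\label{kappa}
\sum_t\kappa(t)<\infty\quad\text{if $X$ has short memory.}
\end{equation}
The following estimates of the kernels $f_q$ are proved in Sect.~\ref{app:kernel}.

\begin{lem}
\label{lem:kernel}
\begin{description}
\item[(i)] If $f$ is single-site and $2<p<\infty$, then $\sum_{k\in\Z}\|f_1\chi_k\|_{L^2(\lambda)}\le C\|f\|_p$.
\item[(ii)] There is $C_0\ge1$ such that for every bounded (real or complex) Borel function $f$ on $\R^W$, every $t$ and every $q\ge0$,
$$
\big|f_q(\omega^1_{t+W},\dots,\omega^q_{t+W})\big|\le\|f\|_\circ\,C_0^q\prod_{l=1}^qw_t(q^{1/\alpha}\omega^l)\qquad\nu^q\text{-a.e.}
$$
\end{description}
\end{lem}

We call a functional \emph{admissible} if it is bounded, or if it is single-site with $\|f\|_p<\infty$ for some $p\in(2,\infty)$. Part (ii) of the next corollary is of the same type as the bounds in \cite{PTA}.

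\begin{cor}[Summable covariances]
\label{cor:cov}
Let $X$ have short memory.
\begin{description}
\item[(i)] For single-site $f$ and $2<p<\infty$, $\sum_t|\Cov(f(X_0),f(X_t))|\le C\|f\|_p^2$.
\item[(ii)] For bounded $f$, $|\Cov(f(X_W),f(X_{t+W}))|\le C\|f\|_\infty^2\,\kappa(t)$.
\item[(iii)] For admissible $f$, $\sum_t\int|f_1(\omega_W)f_1(\omega_{t+W})|\,\nu(\mathrm d\omega)<\infty$.
\end{description}
\end{cor}

\begin{proof}
For single-site $f$, (\ref{shell}) and Lemma \ref{lem:kernel}(i) give $\|f_1\|_*\le C\|f\|_p$. By (\ref{fock}) and Theorem \ref{thm:mehler}, the sum in (i) is at most $\|f_1\|_*^2+\|f\|_2^2\sum_t\rho(t)^2$. This proves (i), and (iii) for such $f$.

For bounded $f$, use Lemma \ref{lem:kernel}(ii) and (\ref{scaling}). The $q$-th term of (\ref{fock}), even with absolute values inside the integral, is at most
$$
\|f\|_\infty^2C_0^{2q}\frac{(q\kappa(t))^q}{q!}\le\|f\|_\infty^2\big(eC_0^2\kappa(t)\big)^q.
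$$
The case $q=1$ completes (iii). Summing over $q$ gives (ii) when $eC_0^2\kappa(t)\le1/2$. Otherwise (ii) follows from the trivial bound $\|f\|_\infty^2$.
\end{proof}

\subsection{Fourth Moments}

Short memory is a condition on pairs, whereas the fourth moment of $\sum_tL_t$ involves the four-dimensional marginals of $\nu$ through (\ref{Imoments}). We show that for the remainders $R_t$, pairs are enough. The tool is a series that resembles the diagram formula for Gaussian fields (see \cite{BM}).

Let $\mathcal B$ be the family of the $11$ subsets of $\{1,2,3,4\}$ with at least two elements. Given $B_1,\dots,B_k\in\mathcal B$, let $q_j$ be the number of $l$ such that $j\in B_l$. For functions $F_1,\dots,F_4$ of $N$, put
\begin{equation}
\label{Phi}
\Phi(F_1,\dots,F_4)=\sum_{k=0}^\infty\frac1{k!}\sum_{B_1,\dots,B_k\in\mathcal B}\int\prod_{j=1}^4T_{q_j}F_j\big((\omega^l)_{l:\,j\in B_l}\big)\ud\nu^k .
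\end{equation}
For sites $t_1,\dots,t_4$ and $B\in\mathcal B$, write $\kappa_B=\int\prod_{j\in B}w_{t_j}\ud\nu$. Thus $\kappa_{\{i,j\}}=\kappa(t_i-t_j)$, and $\kappa_B\le\kappa_\pi$ for every pair $\pi\subset B$.

\begin{thm}
\label{thm:four}
Let $f$ be a bounded functional, and suppose that $\kappa_\pi\le\kappa_*:=(22eC_0^4)^{-1}$ for all pairs $\pi\subset\{1,2,3,4\}$. Then $\E\prod_{j=1}^4R_{t_j}=\Phi(R_{t_1},\dots,R_{t_4})$, the series converges absolutely, and
\begin{equation}
\label{fourpoint}
\Big|\E\prod_{j=1}^4R_{t_j}\Big|\le C\|f\|_\circ^4\sum_{\pi\ne\pi'}\kappa_\pi\kappa_{\pi'},
\end{equation}
where $\pi$ and $\pi'$ run over the pairs in $\{1,2,3,4\}$.
\end{thm}

\begin{proof}
Say that a complex variable $F\in L^4$ is \emph{controlled at $t$ by $A$} if for all $q\ge0$,
$$
|T_qF(\omega^1,\dots,\omega^q)|\le AC_0^q\prod_{l=1}^qw_t(q^{1/\alpha}\omega^l)\qquad\nu^q\text{-a.e.}
$$
Suppose that $F_j$ is controlled at $t_j$ by $A_j$. We have $q_j\le k$, and $\int\prod_{j\in B}w_{t_j}(k^{1/\alpha}\omega)\,\nu(\mathrm d\omega)=k\kappa_B$ by (\ref{scaling}). Since $k^k\le e^kk!$, the term of (\ref{Phi}) indexed by $B_1,\dots,B_k$, including the factor $1/k!$, is at most
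\begin{equation}
\label{term}
A_1A_2A_3A_4\,(eC_0^4)^k\prod_{l=1}^k\kappa_{B_l}
\end{equation}
in absolute value. The sum of these bounds over $B_1,\dots,B_k$ is at most $A_1A_2A_3A_42^{-k}$. Hence $\Phi$ is well defined and multilinear on controlled variables. By dominated convergence, the identity
\begin{equation}
\label{identity}
\E[F_1F_2F_3F_4]=\Phi(F_1,\dots,F_4)
\end{equation}
is preserved when one argument converges in $L^4$, stays controlled by a fixed constant, and has pointwise convergent kernels $T_q$.

We first prove (\ref{identity}) for $F_j=e^{i\xi_j}$, where each $\xi_j$ is either $\langle\theta_j,X_{t_j+W}\rangle$ or $\varepsilon_jL_{t_j}$ with $|\varepsilon_j|\|f\|_\circ\le1$. Then $z_j(\omega)=\exp(iD_\omega\xi_j)$ is nonrandom and $T_qF_j=\E F_j\prod_l(z_j(\omega^l)-1)$. By Lemma \ref{lem:kernel}(ii), $F_j$ is controlled at $t_j$ by $1$. In the L\'evy--Khintchine formula for $(\xi_1,\dots,\xi_4)$ the compensating terms are linear, so
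$$
\E\prod_jF_j=\prod_j\E F_j\cdot\exp\Big(\int\Big(\prod_jz_j-1-\sum_j(z_j-1)\Big)\ud\nu\Big).
$$
The integrand equals $\sum_{B\in\mathcal B}\prod_{j\in B}(z_j-1)$. Expanding the exponential gives (\ref{identity}).

We now extend (\ref{identity}) one argument at a time. As $\varepsilon\to0$, the variable $(e^{i\varepsilon L_t}-1)/(i\varepsilon)$ converges to $L_t$ in the sense described above. Hence $L_{t_j}$ is allowed as the $j$-th argument. Next consider the bounded real Borel functions $g$ for which $g(X_{t_j+W})$ is allowed. They form a vector space containing the real trigonometric polynomials. By Lemma \ref{lem:kernel}(ii), this space is closed under bounded pointwise convergence. The functional monotone class theorem shows that it contains all bounded Borel functions. By (\ref{decomp}) and multilinearity, (\ref{identity}) holds for $F_j=R_{t_j}$.

The variable $R_t$ is controlled at $t$ by $\|f\|_\circ$, and $T_0R_t=T_1R_t=0$. A term of the series therefore vanishes unless $q_j\ge2$ for every $j$. In that case $k\ge2$, and there are $l\ne l'$ and two \emph{different} pairs $\pi\subset B_l$, $\pi'\subset B_{l'}$. Indeed, this is clear if some $B_l$ has at least three elements. Otherwise all the $B_l$ are pairs, and they cannot coincide because they cover $\{1,2,3,4\}$. Thus
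$$
\prod_{l=1}^k\kappa_{B_l}\le\kappa_*^{k-2}\sum_{\pi\ne\pi'}\kappa_\pi\kappa_{\pi'} .
$$
Summing (\ref{term}) proves (\ref{fourpoint}).
\end{proof}

\begin{cor}[Moment inequalities]
\label{cor:moments}
Let $X$ have short memory and let $\Lambda\subset\Z^d$ be finite. Write $R_\Lambda=\sum_{t\in\Lambda}R_t$ and $L_\Lambda=\sum_{t\in\Lambda}L_t$.
\begin{description}
\item[(i)] For bounded $f$, $\E R_\Lambda^4\le C|\Lambda|^2\|f\|_\infty^4$.
\item[(ii)] For single-site $f$, $2<p<\infty$ and $\gamma=4p/(p+2)\in(2,4)$, $\E|R_\Lambda|^\gamma\le C|\Lambda|^{\gamma/2}\|f\|_p^\gamma$.
\item[(iii)] If $f$ is the indicator of an interval of length $h\le1$, then
$$
\E L_\Lambda^2\le C|\Lambda|h^2,\qquad\E R_\Lambda^4\le C\big(|\Lambda|^2h^2+|\Lambda|h\big).
$$
\end{description}
\end{cor}

\begin{proof}
By (\ref{kappa}) there is an integer $b\ge1$ such that $\kappa(t)\le\kappa_*$ for all $t\in b\Z^d\setminus\{0\}$. Splitting $\Lambda$ into $b^d$ parts, we may assume that it lies in one coset of $b\Z^d$.

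Let $f$ be bounded. We isolate the products with distinct indices, as in the theory of $p$-orthogonal sums \cite{Pisier}. Let $P_k=\sum_{t\in\Lambda}R_t^k$, and let $Q$ be the sum of $R_{t_1}R_{t_2}R_{t_3}R_{t_4}$ over the ordered quadruples of distinct sites of $\Lambda$. Newton's identity reads
$$
R_\Lambda^4=Q+6R_\Lambda^2P_2-3P_2^2-8R_\Lambda P_3+6P_4 .
$$
Since $|P_3|\le P_2^{3/2}$ and $P_4\le P_2^2$, Young's inequality gives $R_\Lambda^4\le2Q+CP_2^2$. For $\pi\ne\pi'$, the sum of $\kappa_\pi\kappa_{\pi'}$ over $\Lambda^4$ is at most $|\Lambda|^2(\sum_t\kappa(t))^2$, whether or not the two pairs meet. Hence (\ref{fourpoint}) yields
\begin{equation}
\label{R4}
\E R_\Lambda^4\le C|\Lambda|^2\|f\|_\circ^4+C\,\E P_2^2 .
\end{equation}
By (\ref{Imoments}) and Lemma \ref{lem:kernel}(ii), $\E L_t^4\le C\|f\|_\circ^4$. So $\E R_t^4\le C\|f\|_\infty^4$ and $\E P_2^2\le C|\Lambda|^2\|f\|_\infty^4$, which proves (i).

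For square integrable single-site $f$, Theorems \ref{thm:sum} and \ref{thm:mehler} give
\begin{equation}
\label{R2}
\E R_\Lambda^2\le C|\Lambda|\,\|f\|_2^2 .
\end{equation}
Thus the linear map $f\mapsto|\Lambda|^{-1/2}R_\Lambda$ is bounded from $L^2$ to $L^2$ and from $L^\infty$ to $L^4$, uniformly in $\Lambda$. The Riesz--Thorin theorem gives (ii).

In (iii) we have $\|f\|_\circ\le Ch$ and $\|f\|_2^2=\E f(X_0)\le Ch$. The bound on $\E L_\Lambda^2$ follows from Lemma \ref{lem:kernel}(ii) and (\ref{kappa}). Together with (\ref{decomp}) and (\ref{R2}), it gives
$$
\E\Big(\sum_{t\in\Lambda}f(X_t)\Big)^2\le C\big(|\Lambda|^2h^2+|\Lambda|h\big).
$$
Since $R_t^2\le3f(X_t)+3L_t^2+Ch^2$ and $\E L_t^4\le Ch^4$, the same bound holds for $\E P_2^2$. It remains to apply (\ref{R4}).
\end{proof}

\section{Symmetric Covariations and Gaussian Limits}
\label{sec:clt}

Our main result is Theorem \ref{thm:main} below. It rests on three lemmas, which are proved in Sect.~\ref{app:fdd}--\ref{app:anti}. The first identifies the limit. We denote by $\mathbb W$ the Brownian sheet on $[0,1]^d$.

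\begin{lem}
\label{lem:fdd}
Assume either that $X$ has short memory and $f$ is admissible, or that $\sum_t\rho(t)<\infty$ and $f$ is square integrable and single-site. Then the series $\sigma^2(f)$ converges absolutely, and the finite-dimensional distributions of $S_n(f,\cdot)$ converge to those of $\sigma(f)\mathbb W$.
\end{lem}

The second lemma is a maximal inequality for the first chaos.

\begin{lem}
\label{lem:max}
Let $g\in L^2(\nu)$, $g_t(\omega)=g((\omega_{t+s})_{s\in\Z^d})$ and $A=\sum_{t\in\Z^d}|g_t|$. Then, with $C$ depending only on $d$,
$$
\E\max_{v\in\Lambda_n}\Big|\sum_{t\in\Lambda_n,\ t\le v}I(g_t)\Big|\le Cn^{d/2}\Big(\int|g|A\ud\nu\Big)^{1/2}.
$$
\end{lem}

The third lemma serves for the necessity. A large variance does not by itself exclude a Gaussian limit, so we need a lower bound on the fluctuations in probability.

\begin{lem}
\label{lem:anti}
For every $\delta\in(0,1]$ there is $\eta>0$, depending only on $\alpha$ and $\delta$, with the following property. Let $\Lambda\subset\Z^d$ be finite, let $b>0$, and put $\ell_\Lambda(\omega)=\sum_{t\in\Lambda}(1-\cos\omega_t)$. If $\int(1\wedge(\ell_\Lambda/b)^2)\ud\nu\ge2\delta$, then
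$$
\PP\Big(\Big|\sum_{t\in\Lambda}e^{-X_t^2}-z\Big|\ge\eta b\Big)\ge\eta\qquad\text{for all $z\in\R$}.
$$
\end{lem}

Convergence in distribution in the spaces $\ell^\infty$ of bounded functions is understood as in \cite{vdVW}. Gaussian limits are allowed to be degenerate.

\begin{thm}
\label{thm:main}
Let $X$ be a stationary S$\alpha$S field on $\Z^d$ with $\alpha\in(0,2)$ and unit scale. The following statements are equivalent.
\begin{description}
\item[(i)] $\sum_t[X_0,X_t]_{\alpha,\beta,0}<\infty$ for some, or equivalently for all, $\beta>\alpha/2$.
\item[(ii)] For every single-site $f$ with $\E|f(X_0)|^p<\infty$ for some $p>2$, the series $\sigma^2(f)$ converges absolutely and $S_n(f,\cdot)$ converges in distribution to $\sigma(f)\mathbb W$ in $\ell^\infty([0,1]^d)$.
\item[(iii)] The same conclusion holds for every finite $W$ and every bounded Borel $f:\R^W\to\R$.
\item[(iv)] $\mathbb G_n$ converges in distribution in $\ell^\infty(\R)$ to a tight centered Gaussian process.
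\item[(v)] There are real numbers $z_n$ such that $n^{-d/2}\big(\sum_{t\in\Lambda_n}e^{-X_t^2}-z_n\big)$ is tight along some infinite sequence of values of $n$.
\end{description}
The covariance of the limit in (iv) is $\sum_t\Cov(\one_{\{X_0\le x\}},\one_{\{X_t\le y\}})$.
\end{thm}

\begin{proof}
\emph{(i) implies (ii) and (iii).} Let $f$ be admissible. By Lemma \ref{lem:fdd}, it suffices to prove that $S_n(f,\cdot)$ is asymptotically equicontinuous in probability.

Let $g(\omega)=f_1(\omega_W)$, and define $g_t$ and $A$ as in Lemma \ref{lem:max}. The function $A$ is shift invariant, and $\int|g|A\ud\nu<\infty$ by Corollary \ref{cor:cov}(iii). For $K>0$ we split
$$
L_t=L_t'+L_t'',\qquad L_t'=I(g_t\one_{\{A\le K\}}),\qquad L_t''=I(g_t\one_{\{A>K\}}).
$$
By Lemma \ref{lem:max}, the contribution of $L''$ to $S_n(f,\cdot)$ has expected supremum norm at most $C(\int_{\{A>K\}}|g|A\ud\nu)^{1/2}$. This bound does not depend on $n$ and tends to $0$ as $K\to\infty$. So it is enough to treat $\zeta_t=L_t'+R_t$ for a fixed $K$. In the rest of this step, constants may depend on $f$ and $K$.

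For finite $\Lambda$, the function $H=\sum_{t\in\Lambda}g_t\one_{\{A\le K\}}$ satisfies $|H|\le K$ and $\int H^2\ud\nu\le C|\Lambda|$. Hence $\E I(H)^4\le C|\Lambda|^2$ by (\ref{Imoments}). Combining this with Corollary \ref{cor:moments}, we find $\gamma>2$ such that
$$
\E\Big|\sum_{t\in\Lambda}\zeta_t\Big|^\gamma\le C|\Lambda|^{\gamma/2}\qquad\text{for all finite $\Lambda$}.
$$
Because $\gamma/2>1$, the maximal inequality of M\'oricz \cite{Moricz} upgrades this to
$$
\E\max_{\Lambda'\subset\Lambda}\Big|\sum_{t\in\Lambda'}\zeta_t\Big|^\gamma\le C|\Lambda|^{\gamma/2},
$$
where $\Lambda$ is any box and $\Lambda'$ runs over its sub-boxes.

Let $\delta\in(0,1)$ and $n\ge1/\delta$. In each coordinate direction, cut $\Lambda_n$ into slabs of width $\lceil\delta n\rceil$, the last one possibly thinner. This gives at most $C/\delta$ slabs, each with at most $2\delta n^d$ sites. If $|u-v|_\infty\le\delta$, the difference of the partial sums at $u$ and at $v$ is a signed sum of at most $2d$ sums over sub-boxes of slabs. The $\gamma$-th moment of the $\delta$-modulus of continuity of the normalized partial sums of $\zeta$ is thus at most $C\delta^{\gamma/2-1}$. This tends to $0$ with $\delta$, as required.

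\medskip
\emph{(i) implies (iv).} Lemma \ref{lem:fdd}, applied to linear combinations of indicators, gives the finite-dimensional convergence and the stated covariance. To prove tightness, we call $(2^k,2^{k+1}]$ and $(-2^{k+1},-2^k]$ the shells of index $k\ge0$. We count $(-1,0]$ and $(0,1]$ as two more shells of index $0$. Let $\mathcal D_{k,j}$ be the family of half-open intervals obtained by cutting each shell of index $k$ into $2^j$ equal parts. Put
$$
M_{k,j}=\max_{J\in\mathcal D_{k,j}}|S_n(\one_J)|,\qquad 0\le j\le j_k:=k+\lfloor d\log_2n\rfloor .
$$
Choose $p>2$ so close to $2$ that $3(1-2/p)<2\alpha/p$. The density of $X_0$ is at most $C(1+|x|)^{-1-\alpha}$, so $\PP(X_0\in J)\le C2^{-j-\alpha k}$ for $J\in\mathcal D_{k,j}$. For $j\le3k$, Corollary \ref{cor:cov}(i) therefore gives
$$
\E M_{k,j}^2\le C2^j\big(2^{-j-\alpha k}\big)^{2/p}\le C2^{-ck}.
$$
For $3k<j\le j_k$, the intervals have length $h=2^{k-j}\in[n^{-d},1]$, and Corollary \ref{cor:moments}(iii) gives
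$$
\E M_{k,j}\le C(2^jh^2)^{1/2}+C(2^jh^2)^{1/4}\le C2^{(2k-j)/4}\le C2^{-j/12}.
$$
In both cases, uniformly in $n$,
\begin{equation}
\label{chain}
\E M_{k,j}\le C2^{-c(k+j)}\qquad(0\le j\le j_k).
\end{equation}
If $J'$ is a subinterval of some $J\in\mathcal D_{k,j_k}$, then $0\le\one_{J'}\le\one_J$ implies
\begin{equation}
\label{laststep}
|S_n(\one_{J'})|\le|S_n(\one_J)|+n^{d/2}\PP(X_0\in J)\le M_{k,j_k}+Cn^{-d/2}.
\end{equation}

Fix an integer $K\ge1$ and let $n\ge2^K$. Partition $\R$ into the half-lines $(-\infty,-2^K]$ and $(2^K,\infty)$ and the intervals of $\mathcal D_{k,K}$, $k<K$. An initial segment of an interval of $\mathcal D_{k,j}$ is the disjoint union of at most one interval from each $\mathcal D_{k,j'}$, $j<j'\le j_k$, and one interval $J'$ as in (\ref{laststep}). On the half-lines we also use $\mathbb G_n(\pm\infty)=0$, which expresses the value of $\mathbb G_n$ at an endpoint of a shell through the increments over the shells further out. It follows that the oscillation of $\mathbb G_n$ on every cell of the partition is at most
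$$
C\sum_{k+j\ge K,\ j\le j_k}M_{k,j}+Cn^{-d/2}.
$$
By (\ref{chain}), the expectation of the sum tends to $0$ as $K\to\infty$, uniformly in $n$. Theorems 1.5.4 and 1.5.6 of \cite{vdVW} now give (iv).

\medskip
\emph{Each of (ii), (iii), (iv) implies (v).} Let $f(x)=e^{-x^2}$. The claim is immediate for (ii) and (iii). For (iv), integration by parts gives $|S_n(f)|=|\int\mathbb G_nf'\ud x|\le2\sup|\mathbb G_n|$.

\medskip
\emph{(v) implies (i).} Fix $\delta\in(0,1]$ and write $\ell_n=\ell_{\Lambda_n}$. By (v) and Lemma \ref{lem:anti} with $b=Mn^{d/2}$, there is $M=M(\delta)<\infty$ such that for infinitely many $n$,
\begin{equation}
\label{necess}
2\delta\ge\int\Big(1\wedge\frac{\ell_n^2}{M^2n^d}\Big)\ud\nu=n^{-d}\sum_{t\in\Lambda_n}\int(1-\cos\omega_t)\Big(\frac{n^d}{\ell_n}\wedge\frac{\ell_n}{M^2}\Big)\ud\nu .
\end{equation}
Let $\ell_\infty=\sum_{t\in\Z^d}(1-\cos\omega_t)$, and let $\ell^{(k)}$ be the same sum restricted to $|t|_\infty\le k$. For $n>2k$, there are $(n-2k)^d$ sites $t$ such that $\Lambda_n-t$ contains $\{-k,\dots,k\}^d$. For these sites, $\ell^{(k)}\le\ell_{\Lambda_n-t}\le\ell_\infty\wedge2n^d$. By shift invariance, (\ref{necess}) implies
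$$
2\delta\ge\Big(1-\frac{2k}n\Big)^d\int(1-\cos\omega_0)\Big(\Big(\frac{n^d}{\ell_\infty}\vee\frac12\Big)\wedge\frac{\ell^{(k)}}{M^2}\Big)\ud\nu .
$$
Let $n\to\infty$ and then $k\to\infty$. Monotone convergence yields
$$
2\delta\ge\frac12\int_{\{\ell_\infty=\infty\}}(1-\cos\omega_0)\ud\nu+\frac1{M^2}\int_{\{\ell_\infty<\infty\}}(1-\cos\omega_0)\,\ell_\infty\ud\nu .
$$
The second integral is therefore finite. The first vanishes, since $\delta$ is arbitrary. Hence $\|1-\cos\|_*<\infty$. As $1-\cos r\ge(1-\cos1)\chi_0(r)$, statement (c) of Theorem \ref{thm:sum} holds, and (i) follows.
\end{proof}

\begin{remark}[On the Gaussian case]
The implication from (v) to (ii) fails for $\alpha=2$. The function $e^{-x^2}$ has Hermite rank $2$, so by \cite{BM} it satisfies the central limit theorem whenever the covariances are square summable. If they are also positive and not summable, the function $f(x)=x$ does not satisfy it under the square-root normalization.
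\end{remark}

Kulik and Spodarev \cite{KS} call a stationary field on $\Z^d$ short range dependent if, for every finite measure $\mu$ on $\R$,
\begin{equation}
\label{KSdef}
\sum_t\iint\big|\Cov(\one_{\{X_0>x\}},\one_{\{X_t>y\}})\big|\,\mu(\mathrm dx)\,\mu(\mathrm dy)<\infty .
\end{equation}
We obtain the S$\alpha$S counterpart of the criterion for max-stable processes in \cite{MORS}.

\begin{cor}[Short range dependence]
A stationary S$\alpha$S field on $\Z^d$ with $\alpha\in(0,2)$ satisfies (\ref{KSdef}) for every finite measure $\mu$ if and only if $\sum_t[X_0,X_t]_{\alpha,\alpha,0}<\infty$.
\end{cor}

\begin{proof}
Under short memory, the proof of Corollary \ref{cor:cov}(ii) applies equally to two different bounded functions. It bounds the integrand in (\ref{KSdef}) by $C\kappa(t)$, which is summable. Conversely, take $f(x)=e^{-x^2}$ and $\mu(\mathrm dx)=|f'(x)|\ud x$. Since $f(X_t)=\int f'(x)\one_{\{X_t>x\}}\ud x$, (\ref{KSdef}) implies $\sup_n\E S_n(f)^2<\infty$. So statement (v) of Theorem \ref{thm:main} holds.
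\end{proof}

\section{Symmetric Covariations and Square Integrable Functionals}
\label{sec:L2}

Theorem \ref{thm:main} leaves out the endpoints $p=2$ and $\beta=\alpha/2$. We now show that they correspond to each other.

\begin{thm}
\label{thm:L2}
Let $X$ be a stationary S$\alpha$S field on $\Z^d$ with $\alpha\in(0,2)$ and unit scale. The following statements are equivalent.
\begin{description}
\item[(i)] $\sum_t[X_0,X_t]_{\alpha,\alpha/2,0}<\infty$.
\item[(ii)] For every square integrable single-site $f$, the series $\sigma^2(f)$ converges absolutely and (\ref{problem}) holds.
\item[(iii)] For every square integrable single-site $f$, the sequence $(S_n(f))_{n\ge1}$ is tight.
\end{description}
If they hold, then
\begin{equation}
\label{sharp}
\sup\big\{\sigma^2(f):\ f\text{ single-site},\ \Var f(X_0)\le1\big\}=\sum_{t\in\Z^d}[X_0,X_t]_{\alpha,\alpha/2,0}.
\end{equation}
\end{thm}

\begin{proof}
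Lemma \ref{lem:fdd} shows that (i) implies (ii), and (ii) clearly implies (iii). Theorem \ref{thm:mehler} gives the inequality ``$\le$'' in (\ref{sharp}).

Assume (iii). By Theorem \ref{thm:main}, $X$ has short memory and (\ref{problem}) holds for all bounded $f$. Let $K$ be the supremum in (\ref{sharp}) restricted to bounded $f$. We show that $K<\infty$ and $\sum_t\rho(t)\le K$, which completes the proof.

The maps $f\mapsto S_n(f)$ are linear and continuous from the $L^2$ space of the law of $X_0$ to the space of random variables with the topology of convergence in probability. By (iii) they are pointwise bounded. The Banach--Steinhaus theorem \cite[Theorem 2.6]{Rudin} shows that they are equicontinuous. So there is $\eta>0$ such that $\|f\|_2\le\eta$ implies $\PP(|S_n(f)|>1)\le1/4$ for all $n$. If such an $f$ is bounded, (\ref{problem}) forces $\sigma(f)\le1$. Since $\sigma(f)$ is unchanged by centering, $K\le\eta^{-2}$.

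Let $u\ge0$ be a Lipschitz function with compact support in $\R\setminus\{0\}$, and let $f^\varepsilon(x)=u(\varepsilon x)$. The vector $\varepsilon(X_0,X_t)$ is distributed as the associated L\'evy process at time $\varepsilon^\alpha$. By \cite[Corollary 8.9]{Sato}, as $\varepsilon\to0$ we have $\E f^\varepsilon(X_0)=O(\varepsilon^\alpha)$ and
$$
\varepsilon^{-\alpha}\Cov\big(f^\varepsilon(X_0),f^\varepsilon(X_t)\big)\longrightarrow\int u(\omega_0)u(\omega_t)\ud\nu .
$$
By (\ref{covineq}) and (\ref{scaling}), the left-hand side is bounded in absolute value by $\kappa(t)$ times a constant depending only on $u$. We may thus pass to the limit in $\sigma^2(f^\varepsilon)\le K\Var f^\varepsilon(X_0)$ by dominated convergence. All the limiting terms are nonnegative, so for every finite $\Lambda$,
\begin{equation}
\label{oneparticle}
\sum_{t\in\Lambda}\int u(\omega_0)u(\omega_t)\ud\nu\le K\|u\|_{L^2(\lambda)}^2 .
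\end{equation}
By (\ref{tensor}) with $q=1$ and density, (\ref{oneparticle}) extends to all nonnegative $u\in L^2(\lambda)$ with $u(0)=0$.

Take $u(r)=|r|^{\alpha/2}\one_{\{1\le|r|\le T\}}$ with $T>1$. A direct computation from (\ref{polar}) gives
$$
\frac{\int u(\omega_0)u(\omega_t)\ud\nu}{\|u\|^2_{L^2(\lambda)}}=\int_{\{s_1s_2\ne0\}}|s_1s_2|^{\alpha/2}\Big(1-\frac{\big|\log|s_1/s_2|\big|}{\log T}\Big)_+\Gamma_t(\mathrm ds).
$$
This increases to $\rho(t)$ as $T\to\infty$. Hence $\sum_{t\in\Lambda}\rho(t)\le K$ for every finite $\Lambda$.
\end{proof}

For moving averages both criteria are explicit.

\begin{cor}[Moving averages]
\label{cor:MA}
Let $X_t=\sum_{j\in\Z^d}a_{t-j}\xi_j$, where the $\xi_j$ are independent standard S$\alpha$S variables, $\alpha\in(0,2)$ and $\sum_j|a_j|^\alpha=1$. Let $a_1^*\ge a_2^*\ge\cdots$ be the decreasing rearrangement of $(|a_j|)$.
\begin{description}
\item[(i)] The statements of Theorem \ref{thm:main} hold if and only if $\sum_{k\ge1}k(a_k^*)^\alpha<\infty$.
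\item[(ii)] The statements of Theorem \ref{thm:L2} hold if and only if $\sum_j|a_j|^{\alpha/2}<\infty$.
\end{description}
\end{cor}

\begin{proof}
By Remark \ref{rmk:integral},
$$
\sum_tc_\alpha(t)=\sum_{i,j}\big(|a_i|\wedge|a_j|\big)^\alpha=\sum_{k\ge1}(2k-1)(a_k^*)^\alpha,\qquad\sum_t\rho(t)=\Big(\sum_j|a_j|^{\alpha/2}\Big)^2 .
$$
Both assertions follow.
\end{proof}

\begin{remark}[On the gap between the two conditions]
Suppose that $(a_k^*)^\alpha$ is of exact order $k^{-2}(\log k)^{-\tau}$. Then the condition in Corollary \ref{cor:MA}(i) holds if and only if $\tau>1$, and the one in Corollary \ref{cor:MA}(ii) if and only if $\tau>2$. For $1<\tau\le2$, every admissible functional satisfies the invariance principle, while $S_n(f)$ fails to be tight for some square integrable single-site $f$. In particular, $p>2$ cannot be replaced by $p=2$ in Theorem \ref{thm:main}.
\end{remark}

\section{Conclusion and Future Research}
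\label{sec:conclusion}

For stationary S$\alpha$S fields on $\Z^d$ with $\alpha\in(0,2)$, the validity of the classical Gaussian limit theorems is decided by the bivariate marginals, through the unsigned symmetric covariations. Summability for $\beta>\alpha/2$ characterizes the invariance principle for admissible functionals and Donsker's theorem for the empirical distribution function. Summability for $\beta=\alpha/2$ characterizes the central limit theorem for square integrable single-site functionals.

Several questions are not settled here. In Theorem \ref{thm:L2} we have only finite-dimensional convergence, and we do not know whether the invariance principle always holds. We have not treated unbounded functions of several coordinates. The proof of Lemma \ref{lem:anti} uses symmetry, so skewed stable fields require a further argument. Finally, it would be interesting to describe the limit laws that occur without short memory. Theorem \ref{thm:mehler} needs no summability assumption, so it may help to reduce that problem to the infinitely divisible sums $\sum_tL_t$.

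\appendix
\section{Proofs of Statements}

\subsection{Proof of Lemma \ref{lem:kernel}}
\label{app:kernel}

\begin{proof}
(i) The density $\varphi$ of $X_0$ is bounded above and below by positive multiples of $(1+|x|)^{-1-\alpha}$, and $|\varphi'|\le C\varphi$ (see, e.g., Chapter 2 of \cite{Zol}). We have $f_1(a)=\int f(x)(\varphi(x-a)-\varphi(x))\ud x$. Hence $|f_1(a)|\le C|a|\,\|f\|_1$ for $|a|\le1$, and
$$
\|f_1\chi_k\|_{L^2(\lambda)}\le C2^{k(1-\alpha/2)}\|f\|_p\qquad(k<0).
$$
On $\{|a|\ge1\}$ the density of $\lambda$ is at most $C\varphi$. Also $\varphi*\varphi(x)=2^{-1/\alpha}\varphi(2^{-1/\alpha}x)\le C\varphi(x)$. By Jensen's inequality,
$$
\int_{\{|a|\ge1\}}|f_1|^p\ud\lambda\le C\int|f|^p\,(\varphi*\varphi)\ud x+C\|f\|_p^p\le C\|f\|_p^p .
$$
H\"older's inequality then gives
$$
\|f_1\chi_k\|_{L^2(\lambda)}\le C2^{-k\alpha(1/2-1/p)}\|f\|_p\qquad(k\ge0).
$$
Both bounds are summable in $k$.

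(ii) Let $V\subset\R^W$ be the orthogonal complement of $\{\theta:\langle\theta,X_W\rangle=0\text{ a.s.}\}$. Then $X_W\in V$ almost surely, and $\omega_{t+W}\in V$ for $\nu$-almost all $\omega$. By homogeneity and compactness, $\E e^{i\langle\theta,X_W\rangle}\le e^{-c|\theta|^\alpha}$ for $\theta\in V$.

The law of $X_W$ has a convolution factor with characteristic function $e^{-\psi}$, where
$$
\psi(\theta)=\int_{\{|\omega_W|\le1\}}\big(1-\cos\langle\theta,\omega_W\rangle\big)\ud\nu\ge c|\theta|^\alpha-C\qquad(\theta\in V).
$$
The function $\psi$ is smooth and all its derivatives grow at most polynomially. So $e^{-\psi}$ is a Schwartz function on $V$, and this factor has a density on $V$ with integrable gradient. Let $\mu_s$ denote the law of $s^{1/\alpha}X_W$. It follows that, for $a\in V$, the total variation norm of $(\delta_a-\delta_0)*\mu_s$ is at most $C(1\wedge s^{-1/\alpha}|a|)$.

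Since $\mu_s*\mu_{s'}=\mu_{s+s'}$, for $q\ge1$ the number $f_q(a_1,\dots,a_q)$ is the integral of $f$ with respect to
$$
\mu_{1/2}*\big((\delta_{a_1}-\delta_0)*\mu_{1/(2q)}\big)*\cdots*\big((\delta_{a_q}-\delta_0)*\mu_{1/(2q)}\big).
$$
Integrating first with respect to $\mu_{1/2}$, we get $|f_q(a_1,\dots,a_q)|\le\|f\|_\circ\prod_lC(1\wedge(2q)^{1/\alpha}|a_l|)$ for $a_1,\dots,a_q\in V$. This is the claim for $q\ge1$. The case $q=0$ follows from $\mu_1=\mu_{1/2}*\mu_{1/2}$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:fdd}}
\label{app:fdd}

\begin{proof}
In both cases $X$ has short memory. Put $\Sigma(f)=\sum_t|\Cov(f(X_W),f(X_{t+W}))|$, which is finite by Corollary \ref{cor:cov} or Theorem \ref{thm:mehler}. Let $\xi_t=f(X_{t+W})-\E f(X_W)$, and let $a$ be a finite linear combination of indicators of boxes $[0,u]\subset[0,1]^d$. By the Cram\'er--Wold device, we must show that
\begin{equation}
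\label{weighted}
n^{-d/2}\sum_{t\in\Lambda_n}a(t/n)\,\xi_t\xrightarrow{\ d\ }\mathcal N\Big(0,\sigma^2(f)\int_{[0,1]^d}a^2\Big).
\end{equation}

Suppose first that $f$ is bounded and Lipschitz. Constants may now depend on $f$ and $a$. We follow the blocking argument of \cite{Newman}, with (\ref{covineq}) in place of association. Fix an integer $b\ge1$ and tile $\Lambda_{b\lfloor n/b\rfloor}$ by translates $Q_j$ of $\Lambda_b$. Choose $t_j\in Q_j$ and put $U_j=n^{-d/2}a(t_j/n)\sum_{t\in Q_j}\xi_t$. Replacing the left-hand side of (\ref{weighted}) by $\sum_jU_j$ changes the weights at $O(bn^{d-1})$ sites. Since $\Sigma(f)<\infty$, the error tends to $0$ in $L^2$ as $n\to\infty$.

We have $|D_\omega\xi_t|\le Cw_t(\omega)$, and hence $|D_\omega\exp(i\sum_t\theta_t\xi_t)|\le C\sum_t|\theta_t|w_t(\omega)$ for real $\theta_t$. Splitting off one block at a time by means of (\ref{covineq}), we obtain for $\theta\in\R$
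$$
\Big|\E e^{i\theta\sum_jU_j}-\prod_j\E e^{i\theta U_j}\Big|\le C\theta^2b^{-d}\sum_{s\in\Lambda_b}\sum_{t\notin\Lambda_b}\kappa(t-s).
$$
By (\ref{kappa}), the right-hand side tends to $0$ as $b\to\infty$. For fixed $b$, Lindeberg's theorem shows that the product converges, as $n\to\infty$, to $\exp(-\frac12\theta^2\,\E S_b(f)^2\int a^2)$. Since $\E S_b(f)^2\to\sigma^2(f)$, (\ref{weighted}) follows.

For general $f$, there are bounded Lipschitz functions $f^{(k)}$ with $\Sigma(f-f^{(k)})\to0$. To see this, we distinguish three cases.
\begin{itemize}
\item If $f$ is single-site and $\|f\|_p<\infty$ with $2<p<\infty$, approximate $f$ in $L^p$ and use Corollary \ref{cor:cov}(i).
\item If $f$ is bounded, approximate $f$ in $L^2$ with $\|f^{(k)}\|_\infty\le\|f\|_\infty$. Each term of $\Sigma(f-f^{(k)})$ tends to $0$, and Corollary \ref{cor:cov}(ii) provides a summable majorant.
\item If $\sum_t\rho(t)<\infty$ and $f$ is single-site, approximate $f$ in $L^2$ and use Theorem \ref{thm:mehler}.
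\end{itemize}
Replacing $f$ by $f^{(k)}$ changes the left-hand side of (\ref{weighted}) by a centered variable with variance at most $\sup a^2\cdot\Sigma(f-f^{(k)})$. Moreover $\sigma(\cdot)$ is a limit of seminorms, so $|\sigma(f)-\sigma(f^{(k)})|^2\le\Sigma(f-f^{(k)})$. Hence (\ref{weighted}) holds for $f$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:max}}
\label{app:max}

\begin{proof}
We may assume that $\int|g|A\ud\nu<\infty$. For $v\in\Lambda_n\cup\{0\}$, let $Q_v=\{t\in\Lambda_n:t\le v\}$ and $H_v=\sum_{t\in Q_v}g_t$, so that $H_0=0$. By approximation in $L^2$, it suffices to bound $\E\max_v|I(H_v\one_E)|$ uniformly over the sets $E$ with $\nu(E)<\infty$.

Let $N'$ be an independent copy of $N$. On $E$, the signed measure $N-N'$ is distributed as $\sum_i\epsilon_i\delta_{\omega^i}$. Here $(\omega^i)$ is a Poisson process on $E$ with intensity $2\nu$, and the $\epsilon_i$ are independent symmetric signs. Two applications of Jensen's inequality give
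$$
\E\max_v|I(H_v\one_E)|\le\E\max_v\Big|\sum_i\epsilon_iH_v(\omega^i)\Big|\le\sqrt{\pi/2}\;\E\max_v|Z_v|,
$$
where $Z_v=\sum_i\gamma_iH_v(\omega^i)$ and the $\gamma_i$ are independent standard Gaussian variables.

Condition on $(\omega^i)$ and put $\mu_t=\sum_iA(\omega^i)|g_t(\omega^i)|$. Since $(H_v-H_{v'})^2\le A\sum_{t\in Q_v\triangle Q_{v'}}|g_t|$, the conditional variance of $Z_v-Z_{v'}$ is at most $\sum_{t\in Q_v\triangle Q_{v'}}\mu_t$. This is the variance of the corresponding increment of $Z_v'=\sum_{t\in Q_v}\sqrt{\mu_t}\,\gamma_t'$, where the $\gamma'_t$ are independent standard Gaussian variables. We use $Z_0=0$ and symmetry, then the Sudakov--Fernique inequality, and then Doob's $L^2$ inequality in each coordinate. Conditionally on $(\omega^i)$, this gives
$$
\E\max_v|Z_v|\le2\,\E\max_vZ_v\le2\,\E\max_vZ_v'\le2^{d+1}\Big(\sum_{t\in\Lambda_n}\mu_t\Big)^{1/2}.
$$
Finally, $\E\sum_{t\in\Lambda_n}\mu_t\le2n^d\int|g|A\ud\nu$ by shift invariance, and the lemma follows.
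\end{proof}

\subsection{Proof of Lemma \ref{lem:anti}}
\label{app:anti}

\begin{proof}
Write $\ell=\ell_\Lambda$ and note that $\int\ell\ud\nu=|\Lambda|<\infty$. In this proof the constants depend only on $\alpha$ and $\delta$. The idea is to add to $N$ so few points that its distribution changes by a bounded amount, while the sum moves by an amount of order $b$.

\emph{Step 1.} We construct an even function $g$ with $0\le g\le1$, $\int g\ud\nu<\infty$ and $\int g^2\ud\nu\le1$ that has the following property. If $Y$ is the sum of the points of a Poisson process with intensity $g\,\nu$, then
\begin{equation}
\label{ellY}
\PP\big(\ell(Y)\ge\delta b/4\big)\ge c .
\end{equation}
By hypothesis, either $\nu(\ell>b)\ge\delta$ or $v:=\int_{\{\ell\le b\}}\ell^2\ud\nu\ge\delta b^2$.

In the first case take $g=\delta\one_{\{\ell>b\}}/\nu(\ell>b)$. With probability $\delta e^{-\delta}$ there is exactly one point, and then $\ell(Y)>b$.

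In the second case take $g=\delta b\,\ell\,\one_{\{\ell\le b\}}/v$. Then
$$
g\le1,\qquad\int g^2\ud\nu\le\delta,\qquad\int g\ell\ud\nu=\delta b,\qquad\int g\ell^2\ud\nu\le\delta b^2.
$$
Put $\psi_t=\int(1-\cos\omega_t)g\ud\nu\in[0,1]$, so that $\sum_{t\in\Lambda}\psi_t=\delta b$. Then
$$
\E\ell(Y)=\sum_{t\in\Lambda}(1-e^{-\psi_t})\in[\delta b/2,\delta b].
$$
Computing $\E\cos(Y_s\pm Y_t)$ from the characteristic function of $Y$, we find
$$
\Cov(\cos Y_s,\cos Y_t)=e^{-\psi_s-\psi_t}\big(e^{A_{st}}\cosh B_{st}-1\big),
$$
where
$$
A_{st}=\int(1-\cos\omega_s)(1-\cos\omega_t)\,g\ud\nu,\qquad B_{st}=\int\sin\omega_s\sin\omega_t\,g\ud\nu .
$$
We have $0\le A_{st}\le2$ and $B_{st}^2\le4\psi_s\psi_t\le4$. So the covariance is at most $C(A_{st}+\psi_s\psi_t)$, and
$$
\Var\ell(Y)\le C\Big(\int g\ell^2\ud\nu+\delta^2b^2\Big)\le Cb^2.
$$
The Paley--Zygmund inequality gives (\ref{ellY}).

\emph{Step 2.} Take $Y$ independent of $N$. Let $f(x)=e^{-x^2}$, $F(x)=\sum_{t\in\Lambda}f(x_t)$, and
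$$
\Delta=2F(X)-F(X+Y)-F(X-Y),\qquad V=\sum_{t\in\Lambda}(1\wedge Y_t^2)\ge\ell(Y)/2 .
$$
For real $x$ and $y$ we have $|2f(x)-f(x+y)-f(x-y)|\le2(1\wedge y^2)$. Moreover $f(x)=\int\cos(\theta x)\,\mu(\mathrm d\theta)$ with $\mu=\mathcal N(0,2)$, so
$$
\E\big[2f(X_0)-f(X_0+y)-f(X_0-y)\big]=2\int(1-\cos\theta y)\,e^{-|\theta|^\alpha}\mu(\mathrm d\theta)\ge c_1(1\wedge y^2)
$$
for some $c_1>0$. Thus $|\Delta|\le2V$ and $\E[\Delta\mid Y]\ge c_1V$. It follows that $\PP(\Delta\ge c_1V/2\mid Y)\ge c_1/4$. Together with (\ref{ellY}), this gives $c_2>0$ such that
\begin{equation}
\label{Delta}
\PP(\Delta\ge4c_2b)\ge c_2 .
\end{equation}

\emph{Step 3.} Fix $z\in\R$ and let $P=\PP(|F(X)-z|\ge c_2b)$. The field $X+Y$ is obtained from a Poisson process with intensity $(1+g)\nu$ in the same way as $X$ is obtained from $N$. With respect to the law of $N$, the law of this process has the density $e^{-\int g\ud\nu}\prod_{\omega\in N}(1+g(\omega))$. The second moment of this density is $\exp(\int g^2\ud\nu)\le e$. By the Cauchy--Schwarz inequality,
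$$
\PP\big(|F(X+Y)-z|\ge c_2b\big)\le\sqrt{eP}.
$$
The same bound holds for $X-Y$, because $g$ is even and so $Y$ is symmetric. On the event in (\ref{Delta}), at least one of $F(X)$, $F(X+Y)$ and $F(X-Y)$ is at distance at least $c_2b$ from $z$. Therefore $P+2\sqrt{eP}\ge c_2$, which bounds $P$ from below by a positive constant. The lemma follows.
\end{proof}

\end{document}
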